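# TRADING BANDWIDTH FOR LATENCY IN DISTRIBUTED TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training across continents is limited by latency, which is fixed by distance, whereas bandwidth can be bought. We determine **how much latency extra bandwidth can hide**. Each site knows its own loss completely, has unlimited computing power, and may send *arbitrary* messages of $d^\beta$ bits per round, where $d$ is the model size. For infinitely smooth losses over a convex domain in high dimension, the optimal number of rounds is a staircase in $\beta$. An $\varepsilon$-stationary point takes $\Theta(\varepsilon^{-(p+1)/p})$ rounds when $p<\beta<p+1$. An $\varepsilon$-minimizer of a convex loss takes $\tilde\Theta(\varepsilon^{-1/(3m-1)})$ rounds when $2m-2<\beta<2m$, so only even powers of $d$ matter. Sending Taylor polynomials attains both rates. The lower bounds hold for all randomized protocols, with no oracle or linear-span assumption.

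## 1 INTRODUCTION

When data cannot leave the site that collected it, training must run over long-distance links. *Distributed Training Across the World* (Zhu et al., 2019) starts from an asymmetry of such links: hardware can add bandwidth, but the speed of light bounds latency. Its Delayed and Temporally Sparse (DTS) update overlaps communication with computation and provably tolerates a certain delay.

This leaves open whether the cheap resource can replace the expensive one. A wide link could carry curvature estimates, coresets or a compressed copy of the local loss. Oracle lower bounds do not rule out such messages, because a site that owns its data does not see its loss through an oracle.

We show that bandwidth does replace latency, but only at isolated thresholds. Between two thresholds, no encoding improves the exponent of the number of rounds. The contributions are as follows:

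- For non-convex losses, we determine the number of rounds up to constants. It drops at every power $d^2,d^3,d^4,\dots$ of the message size.
- For convex losses, we determine it up to one logarithm. It drops only at $d^2,d^4,d^6,\dots$.
- Under the weaker smoothness assumed in the analysis of DTS, we show that no polynomial bandwidth improves on gradient descent.

The first two results are worst-case over the convex domain. Section 4.3 gives what we can prove when the domain is a ball.

## 2 RELATED WORK

**Lower bounds for distributed optimization** go back to Tsitsiklis & Luo (1987), who count bits. Bounds on rounds or time usually restrict the algorithm to oracle calls or spans of gradients (Scaman et al., 2017; Tyurin & Richtárik, 2024; Tyurin, 2026). The closest work is Arjevani & Shamir (2015). They prove an $\varepsilon^{-1/2}$ bound for convex losses under a structural assumption, and a $d^2$-bit threshold for one round without it. They ask for assumption-free bounds for many rounds. Assadi, Karpov & Zhang (2019) prove unconditional tradeoffs for low-dimensional linear programs.

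**Higher-order methods** have oracle complexity $\varepsilon^{-(p+1)/p}$ for non-convex losses (Birgin et al., 2017; Carmon et al., 2020) and $\varepsilon^{-2/(3p+1)}$, up to logarithms, for convex losses (Monteiro & Svaiter, 2013; Gasnikov et al., 2019; Arjevani et al., 2019). "Superfast" methods use convexity to avoid odd derivatives (Nesterov, 2021; Ahookhosh & Nesterov, 2024; see also arXiv:2612.25554). Our protocols adapt these methods, using contracted proximal steps (Doikov & Nesterov, 2020) and iterative refinement (Adil et al., 2019). We claim no novelty for their rates. What is new is that no other messages do better.

**Pointer chasing** is the standard source of round lower bounds (Nisan & Wigderson, 1993). Assadi, Chen & Khanna (2019) hide each pointer inside a two-party problem. We hide it in an inner product (Chor & Goldreich, 1988), with an argument in the spirit of lifting theorems (Chattopadhyay et al., 2021). Babichenko et al. (2019) use hidden paths to prove hardness of discrete local search.

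**Polynomials as memories** appear in dense associative networks, where degree $q$ stores about $d^{q-1}$ patterns (Krotov & Hopfield, 2016). We need this capacity from a *convex* polynomial. The proof separates large and small coefficients, as in Adamczak et al. (2010).

## 3 APPROACH

We use the following notation:

- $J\ge2$: number of sites. Site $j$ holds $f_j$, and $f=\frac1J\sum_jf_j$.
- $\mathcal K\subseteq\mathbb R^d$: a closed convex domain known to all sites.
- $t$: latency of every link, in steps.
- $W=\lfloor d^\beta\rfloor$: bits that a link carries in $t$ steps.
- $\|D^lf\|$: Euclidean operator norm of the $l$-th derivative.

In a *round*, every site simultaneously sends $W$ bits to every other site. Packets sent in one window of $t$ steps can depend only on packets sent in earlier windows. Thus any pipelined protocol lasting $T$ steps, including DTS, is a protocol with $\lceil T/t\rceil$ rounds. Conversely, a round takes at most $2t$ steps. It therefore suffices to count rounds.

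### 3.1 SENDING TAYLOR POLYNOMIALS

With slightly more than $d^p$ bits, a site can send its Taylor polynomial of degree $p$. For a convex loss, the linearization error at $w+h$ is at most the sum of the errors at $w+h$ and $w-h$. Odd terms cancel in this sum, so degree $2m-2$ is as useful as degree $2m-1$.

### 3.2 HIDING A CHAIN IN A POLYNOMIAL

For the lower bounds, each of two sites stores almost $d^{q-1}$ strings of almost $d$ bits in a bounded polynomial of degree $q$. The inner product of the two strings at one address gives the next address. Unless almost $d^q$ bits are sent, this chain can only be followed one link per round. We arrange that every approximate solution reveals its end.

Convexity is an obstacle. A sum of $q$-th powers of random linear forms is convex for even $q$, but beyond $d^{q/2}$ terms its radial mean drowns the stored data. We subtract the mean and show that the remainder stays almost convex up to nearly $d^{q-1}$ terms.

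| Message size $d^\beta$ | Non-convex | Convex |
|---|---|---|
| $1<\beta<2$ | $\varepsilon^{-2}$ | $\varepsilon^{-1/2}$ |
| $2<\beta<3$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-1/5}$ |
| $3<\beta<4$ | $\varepsilon^{-4/3}$ | $\varepsilon^{-1/5}$ |
| $4<\beta<5$ | $\varepsilon^{-5/4}$ | $\varepsilon^{-1/8}$ |
| $5<\beta<6$ | $\varepsilon^{-6/5}$ | $\varepsilon^{-1/8}$ |

Table 1: Optimal number of rounds. The convex column is tight up to a factor $\log(1/\varepsilon)$.

## 4 RESULTS

### 4.1 SETTINGS

**Assumption 1** (Smooth losses). *For all $j$ and all $l\ge0$, $\|D^lf_j\|\le1$ within distance 2 of $\mathcal K$.*

**Assumption 2** (Convex losses). *Each $f_j$ is convex, and $\mathcal K$ lies in the unit ball.*

A point $w\in\mathcal K$ is *$\varepsilon$-stationary* if $\langle\nabla f(w),w'-w\rangle\ge-\varepsilon\|w'-w\|$ for all $w'\in\mathcal K$. It is an *$\varepsilon$-minimizer* if $f(w)\le\min_{\mathcal K}f+\varepsilon$.

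A protocol may depend on $\mathcal K$ and use shared randomness. For all admissible losses, a designated site must output a solution with probability at least $2/3$. The *round complexity* is the least number of rounds that suffices for every admissible domain.

Fix $\beta>1$. Each theorem holds for $\varepsilon\le1/C$ and $d\ge(J/\varepsilon)^C$. The constant $C$ and all implied constants depend only on $\beta$.

### 4.2 RESULTS FOR NON-CONVEX LOSSES

**Theorem 1.** *Let $p<\beta<p+1$ for an integer $p$. Under Assumption 1, the round complexity of finding an $\varepsilon$-stationary point is $\Theta(\varepsilon^{-(p+1)/p})$. The lower bound holds for polynomials of degree $p+1$.*

### 4.3 RESULTS FOR CONVEX LOSSES

**Theorem 2.** *Let $2m-2<\beta<2m$ for an integer $m$. Under Assumptions 1 and 2, the round complexity of finding an $\varepsilon$-minimizer is*

$$\Omega\big(\varepsilon^{-1/(3m-1)}\big)\quad\text{and}\quad O\big(\varepsilon^{-1/(3m-1)}\log(1/\varepsilon)\big).$$

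*The lower bound holds for polynomials of degree $2m$. If $\beta<2m-1$, it holds even when $\mathcal K$ is the unit ball.*

### 4.4 TRAINING ACROSS THE WORLD

The analysis of DTS assumes no bounds on higher derivatives. In that setting the staircase is flat.

**Theorem 3.** *Let $\mathcal K=\mathbb R^d$. Suppose only that each $\nabla f_j$ is 1-Lipschitz with norm at most 1, and that $f_j(0)-\inf f_j\le1$. For every $\beta>1$, the round complexity of reaching $\|\nabla f\|\le\varepsilon$ is $\Theta(\varepsilon^{-2})$.*

With unit gradient noise, synchronous SGD guarantees $\varepsilon^2\asymp1/\sqrt{JT}$ after $T\gg J$ steps. By Theorem 3, a protocol with polynomial bandwidth can keep this guarantee in high dimension only if $t=O(\sqrt{T/J})$.

## 5 CONCLUSION

For smooth losses, Taylor polynomials are optimal messages, up to one logarithm in the convex case. Bandwidth changes the exponent only when it can carry the next useful derivative in full.

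The results are asymptotic and ignore local computation. Except where a ball or $\mathbb R^d$ is specified, the hard domains are polytopes with exponentially many vertices. On the ball, the ranges $2m-1<\beta<2m$ are not settled here. Without constraints, the non-convex exponents under Assumption 1 can be smaller (Carmon et al., 2017), and we do not determine them.

# A APPENDIX

## A.1 THEORETICAL JUSTIFICATION OF THE UPPER BOUNDS

Derivative tensors have entries in $[-1,1]$. Sending those of order at most $p$ with operator-norm error $\delta$ takes $O(d^p\log(d/\delta))$ bits. For $\delta=\varepsilon^{O(1)}$ and $\beta>p$, this fits in one round. All sites break ties by the same rule, so they hold the same iterates.

### A.1.1 PROOF OF THE CONVERGENCE OF TAYLOR UPDATE

---

**Taylor Update Algorithm**

1. Set $r=(\varepsilon/(2p+4))^{1/p}$ and $\delta=r^{p+1}/4$. Start at a common $w\in\mathcal K$.
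2. **In each round**, exchange the derivatives of orders $1,\dots,p$ at $w$ with error $\delta$. Let $\tilde T(h)$ be the resulting Taylor polynomial of $f(w+h)-f(w)$. Minimize $\tilde T(h)+2\|h\|^{p+1}$ over $h\in\mathcal K-w$, and set $w\leftarrow w+h$.
3. **Output** $w$ once $\|h\|\le r$.

---

**Lemma A.1.** *The algorithm outputs an $\varepsilon$-stationary point within $4r^{-(p+1)}+1$ rounds.*

*Proof.* Taylor's theorem and the rounding bound give $f(w+h)-f(w)\le\tilde T(h)+\|h\|^{p+1}+2\delta$. Comparison with $h=0$ gives $\tilde T(h)\le-2\|h\|^{p+1}$. So every round but the last decreases $f\in[-1,1]$ by at least $r^{p+1}/2$.

In the last round, $\|\nabla f(w+h)-\nabla\tilde T(h)\|\le r^p+3\delta$, and the gradient of $2\|h\|^{p+1}$ has norm at most $2(p+1)r^p$. These bounds sum to at most $\varepsilon$. The optimality condition for $h$ completes the proof. $\square$

This proves the upper bound of Theorem 1. The same argument with $p=1$ gives that of Theorem 3.

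### A.1.2 PROOF OF THE CONVERGENCE OF EVEN TAYLOR UPDATE

Let $q=2m$, and suppose Assumptions 1 and 2 hold.

**Lemma A.2.** *Let $\mathcal C\subseteq\mathcal K$ be closed and convex, $y\in\mathcal C$, and $F(w)=f(w)+\|w-y\|^q$. The minimizer of $F$ on $\mathcal C$ can be found to distance $\zeta\le1/2$ in $O(\log(1/\zeta))$ rounds, using derivatives of order at most $\max(1,q-2)$ with error $\zeta^{O(1)}$.*

*Proof.* At the current point $w\in\mathcal C$, define

$$B(h)=f(w+h)-f(w)-\langle\nabla f(w),h\rangle,\qquad S(h)=\|h\|^q+2\sum_{l=2,4,\dots,q-2}\frac{D^lf(w)[h]^l}{l!}.$$

For $h\in\mathcal C-w$, convexity and Taylor's theorem give $B(h)\le B(h)+B(-h)\le S(h)$. Hence

$$U(h):=f(w)+\langle\nabla f(w),h\rangle+S(h)+\|w+h-y\|^q\ \ge\ F(w+h).$$

For $s\in[0,1]$ we have $0\le B(sh)\le B(h)$. So the polynomial $\sum_{l=2}^{q-1}s^lD^lf(w)[h]^l/l!$ is bounded in absolute value on $[0,1]$ by $B(h)+\|h\|^q$. By equivalence of norms on polynomials of degree less than $q$, the same bound holds for its coefficients up to a constant. Thus, for some $C_0\ge1$,

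$$S(sh)\le C_0s^2\big(B(h)+\|h\|^q\big).$$

Let $w+h^*$ minimize $F$, and put $G=F(w)-F(w+h^*)$. Uniform convexity of $\|\cdot\|^q$ (Nesterov, 2008) gives $G\ge2^{2-q}\|h^*\|^q$. With $s=2^{1-q}/C_0$,

$$U(sh^*)\le F(w)-sG-sB(h^*)+C_0s^2\big(B(h^*)+\|h^*\|^q\big)\le F(w)-sG/2.$$

One round gives all sites a common approximation of $U$ with uniform error $\delta$. Minimizing it over $\mathcal C-w$ leaves a gap of at most $(1-s/2)G+2\delta$. Start at $y$, where $G\le2$, and iterate until the gap is guaranteed to be below $2^{2-q}\zeta^q$. $\square$

---

**Even Taylor Update Algorithm**

1. Start at a common $x\in\mathcal K$.
2. **For** $\Delta=1,\frac12,\frac14,\dots$, ending with the first $\Delta\le\varepsilon$, set $\tau=\Delta^{1/(3m-1)}$, $\delta=\tau\Delta/(8q)$ and $v=x$. Repeat $\lceil(8q+17)/\tau\rceil$ times:
   - Put $\phi(u)=f((1-\tau)x+\tau u)$. Find $u\in\mathcal K$ within $\delta$ of the minimizer $u^\circ$ of $\phi(u)+\tau^q\|u-v\|^q$ on $\mathcal K$.
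   - Estimate $f(x)-\phi(u)$ within $\delta$. If the estimate is at least $\tau\Delta/4$, set $x\leftarrow(1-\tau)x+\tau u$. Otherwise set $v\leftarrow u$.
3. **Output** $x$.

---

**Lemma A.3.** *The algorithm outputs an $\varepsilon$-minimizer in $O(\varepsilon^{-1/(3m-1)}\log(1/\varepsilon))$ rounds.*

*Proof.* Each subproblem is an instance of Lemma A.2 with $\mathcal C=(1-\tau)x+\tau\mathcal K$. Summing over the phases gives the round count. It remains to show that a phase reduces the gap from $2\Delta$ to $\Delta$.

An update of $x$ decreases $f$ by at least $\tau\Delta/8$, so there are at most $16/\tau$ such updates.

Consider an update of $v$ while $f(x)-f(x^*)>\Delta$, where $x^*$ minimizes $f$. Then $\phi(u^\circ)\ge f(x)-\tau\Delta/2$, whereas convexity gives $\phi(x^*)\le f(x)-\tau\Delta$. With $s=\|u^\circ-v\|$, optimality of $u^\circ$ yields

$$\tau\Delta/2\le\langle\nabla\phi(u^\circ),u^\circ-x^*\rangle\le q\tau^qs^{q-2}\langle u^\circ-v,x^*-u^\circ\rangle.$$

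Since $\Delta=\tau^{3m-1}$,

$$\|v-x^*\|^2-\|u^\circ-x^*\|^2\ge s^2+\frac{\tau^m}{q\,s^{2m-2}}\ge\frac\tau q.$$

Replacing $u^\circ$ by $u$ loses at most $4\delta\le\tau/(2q)$. As $\|v-x^*\|^2\le4$, there are at most $8q/\tau$ such updates. The gap therefore reaches $\Delta$ before the phase ends. $\square$

This proves the upper bound of Theorem 2.

## A.2 THEORETICAL JUSTIFICATION OF THE LOWER BOUNDS

Fix an integer $q>\beta$ and set $\gamma=\min(1,q-\beta)/4$. The chain will have length $k=\varepsilon^{-\Theta(1)}$. Put

$$n=\Big\lfloor\frac d{(q+4)k}\Big\rfloor,\qquad N=\lfloor n^{q-1-\gamma}\rfloor,\qquad\eta=n^{-\gamma/3}.$$

Call a quantity *negligible* if it is at most $(Jk)^{O(1)}n^{-\Omega(1)}$. By choosing $C$ large, we can make a negligible quantity smaller than any prescribed power of $\varepsilon$. Unused coordinates are ignored throughout.

Let $\mathbb F$ be a prime field of size $Q\in[N^4,2N^4]$. Fix a set $V\subset\mathbb F\setminus\{0\}$ of $N$ *addresses*, and $\pi_0\in V$. Let $s$ be the largest integer with $M:=Q^s\le2^{n^{1-\gamma}}$, and put $b=\log_2M\asymp n^{1-\gamma}$.

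### A.2.1 PROOF OF THE HARDNESS OF A HIDDEN CHAIN

Party $j\in\{1,2\}$ holds a table $A_j$ with entries $a_j(i,v)\in\mathbb F^s$, for layers $i\in[k]$ and addresses $v\in V$. Under $\mathbb P_0$, all entries and the pointers $\pi_1,\dots,\pi_k\in V$ are independent and uniform. Let $\mathbb P_r$ be $\mathbb P_0$ conditioned on

$$\langle a_1(i,\pi_{i-1}),a_2(i,\pi_{i-1})\rangle=\pi_i\tag{1}$$

for all $i\le r$. Given the pointers, these events are independent, each with probability $(1-1/M)/Q$. The input distribution is $\mathbb P_k$.

**Lemma A.4.** *Consider a protocol with $k-1$ rounds and $L$ bits in total. A guess computed from its transcript equals $\pi_k$ with probability at most $1/N+k(3\zeta+2\delta)$, where*

$$\zeta=2QM^{-1/4},\qquad\delta=\frac4b\Big(1+\frac{L+3kb}N\Big).$$

*Proof.* Fix the protocol's randomness. Let $Z_r$ record the first $r$ rounds, the pointers $\pi_1,\dots,\pi_r$, and the entries in (1) for $i\le r$.

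Let $S_{j,r}$ be the set of tables of party $j$ that contain its recorded entries and produce its recorded messages in response to those it received. This set is determined by $(Z_{r-1},A_j)$. Under $\mathbb P_r$ and given $Z_r$, the triple $(A_1,A_2,\pi_{r+1})$ is uniform on $S_{1,r}\times S_{2,r}\times V$.

For $r<k$, let $H_{j,r}$ be the event that more than a fraction $M^{-3/4}$ of $S_{j,r}$ agrees with $A_j$ at position $(r+1,\pi_r)$. Let $G_r$ be the event that neither $H_{1,r}$ nor $H_{2,r}$ occurs. Then $\mathbb P_0(G_0)=1$.

*Planting one link.* If an event $E$ is determined by $(Z_r,A_j,\pi_{r+1})$ for a single $j$, we claim that

$$|\mathbb P_{r+1}(G_r\cap E)-\mathbb P_r(G_r\cap E)|\le\zeta.\tag{2}$$

Condition on $(Z_r,\pi_{r+1})$ under $\mathbb P_r$. Then $G_r\cap E$ is a product event. Restricted to its two factors, the entries at $(r+1,\pi_r)$ have subprobability laws $\alpha_1,\alpha_2$ with atoms at most $M^{-3/4}$.

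For a nontrivial character $\psi$ of $\mathbb F$, the matrix $(\psi(\langle a,a'\rangle))_{a,a'}$ has norm $\sqrt M$. Hence

$$\Big|\sum_{a,a'}\alpha_1(a)\alpha_2(a')\psi(\langle a,a'\rangle)\Big|\le\sqrt M\,\|\alpha_1\|_2\|\alpha_2\|_2\le M^{-1/4}.$$

The density $d\mathbb P_{r+1}/d\mathbb P_r$ equals $(1-1/M)^{-1}\sum_\psi\psi(\langle a,a'\rangle-\pi_{r+1})$, summed over all $Q$ characters. This proves (2).

*A fresh address is mostly unknown.* Let $r+1<k$. Let $Y$ consist of $Z_r$, party $j$'s message in round $r+1$, and $a_j(r+1,\pi_r)$. Its entropy is at most $L+3kb$ bits.

Under $\mathbb P_r$ and given $Y$, the pair $(A_j,\pi_{r+1})$ is uniform on $S_{j,r+1}\times V$. The entries of layer $r+2$ are independent a priori, so

$$\sum_vI(a_j(r+2,v);Y)\le L+3kb.$$

The negative part of a log-likelihood ratio has expectation at most one bit. By Markov's inequality, the entry at $v$ has posterior probability above $M^{-3/4}$ with probability at most $4(I(a_j(r+2,v);Y)+1)/b$. Averaging over $v$ gives $\mathbb P_r(H_{j,r+1})\le\delta$.

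*Induction.* Apply (2) to the sure event, to $H_{1,r+1}$ and to $H_{2,r+1}$. This gives

$$\mathbb P_{r+1}(G_{r+1})\ge\mathbb P_r(G_r)-3\zeta-2\delta.$$

Under $\mathbb P_{k-1}$, the guess is correct with probability at most $1/N$. Applying (2) twice more with $r=k-1$, to the sure event and to the event of a correct guess, finishes the proof. $\square$

**Public code.** Draw independent vectors $u(v)$ and $u_j(v,a)$ from $\mathcal N(0,I_n/n)$, for $v\in V$, $j\in\{1,2\}$ and $a\in\mathbb F^s$. There are $\exp(O(n^{1-\gamma}))$ of them, while $\eta^2n=n^{1-2\gamma/3}$. Except with negligible probability, their Gram matrix is entrywise within $\eta$ of the identity.

**Reduction.** We will build $\mathcal K$ from the code, and a loss $F_j$ from the code and $A_j$. It suffices to prove the following:

> (★) Except with negligible probability, $F_1$ and $F_2$ are admissible, and $\pi_k$ can be decoded from every $3\varepsilon$-solution of $F_1+F_2$.

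Indeed, fix a good code by averaging. Give each $F_j$ to $\lfloor J/2\rfloor$ sites, and give zero to any remaining site. An inadmissible $F_j$ is replaced by zero. In the good case, $f=c_J(F_1+F_2)$ with $c_J\ge1/3$.

The two parties can simulate a protocol with $k-2$ rounds, and announce the decoded pointer in one more round. They use $L=O(kJ^2d^\beta)$ bits. Since $Nb\asymp n^{q-2\gamma}$ and $\beta\le q-4\gamma$, the bound of Lemma A.4 is negligible. This contradicts success with probability $2/3$. **So (★) forces at least $k-1$ rounds.**

We also use polarization: a homogeneous polynomial $P$ of degree $q$ that is $O(1)$ on the unit sphere satisfies $\|D^lP(x)\|=O(\|x\|^{q-l})$ for $l\le q$.

### A.2.2 PROOF OF THE NON-CONVEX LOWER BOUNDS

Label the addresses injectively by tuples $(v[1],\dots,v[q-1])\in[n]^{q-1}$. A *state* is a triple $\sigma=(v,a_1,a_2)$ whose successor $v^+=\langle a_1,a_2\rangle$ lies in $V$. With $e_1,\dots,e_n$ the standard basis, encode it as

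$$x(\sigma)=\big(1;\ e_{v[1]},\dots,e_{v[q-1]};\ u_1(v,a_1),u_2(v,a_2);\ u(v),u(v^+)\big).$$

Name these coordinates $(\mu;z_1,\dots,z_{q-1};y_1,y_2;\mathrm{in},\mathrm{out})$. Let $\mathcal P$ be the convex hull of $0$ and all $x(\sigma)$. Define

$$T_{i,j}(x)=\sum_{v\in V}\Big(\prod_{l<q}z_{l,v[l]}\Big)\big\langle u_j(v,a_j(i,v)),y_j\big\rangle.$$

For fixed unit arguments, this $q$-linear form is a centered Gaussian of variance at most $1/n$. Take a union bound over $1/(2q)$-nets of the $q$ spheres. It shows that the form has norm $O(1)$, except with probability $e^{-n}$.

On $k$ blocks $x_1,\dots,x_k$, with $\mathrm{out}_0=u(\pi_0)$, set

$$\mathcal E(x)=\sum_{i=1}^k\Big[\big(2-\tfrac1{2q}\big)\mu_i^q-T_{i,1}(x_i)-T_{i,2}(x_i)-\theta\langle\mathrm{out}_{i-1},\mathrm{in}_i\rangle\Big].$$

We use the constants $\kappa=1/(64q)$, $\theta=\kappa^{q-1}/8$ and $\xi=\theta^2/(1000q^3)$. Party 2 holds $\mathcal E_2=-\sum_iT_{i,2}$, and party 1 holds $\mathcal E_1=\mathcal E-\mathcal E_2$.

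The *true* state of layer $i$ consists of $\pi_{i-1}$ and the two entries stored there. All other states are *false*. Except with probability $kN^2/Q$, no position off the chain has its inner product in $V$. On this event, only the true state agrees with both tables.

**Lemma A.5.** *Suppose $x\in\mathcal P^k$ satisfies $\langle\nabla_i\mathcal E(x),x'-x_i\rangle\ge-\xi/2$ for all $i$ and all $x'\in\mathcal P$. Then $\pi_k$ is the unique maximizer of $\langle\mathrm{out}_k,u(v)\rangle$ over $v\in V$.*

*Proof.* Write each block as $\sum_\sigma\lambda(\sigma)x(\sigma)$, with $\lambda\ge0$ and total mass $\mu\le1$. In a given layer, let $\sigma^*$ be the true state and $\mu'$ the mass of false states. Let $\mu''\le\mu'$ be the mass at addresses other than the true one.

Let $\chi(\sigma)$ count the tables with which $\sigma$ agrees. Thus $\chi(\sigma^*)=2$, and $\chi\le1$ on false states. Up to an error $O(\eta)$, the derivative of $\mathcal E$ along $x(\sigma)$ in this block is

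$$g(\sigma)=(2q-\tfrac12)\mu^{q-1}-\chi(\sigma)\prod_lz_{l,v[l]}-\Gamma(v)-\theta H(\sigma),$$

where, writing $v'$ for the address of $\sigma'$,

$$\Gamma(v)=\sum_{\sigma'}\lambda(\sigma')\chi(\sigma')\sum_{l:\,v'[l]=v[l]}\ \prod_{l'\ne l}z_{l',v'[l']}.$$

Here $H(\sigma)\in[0,2]$ is the mass in the previous layer with successor $v$, plus the mass in the next layer at address $v^+$. Layer $0$ counts as a unit mass with successor $\pi_0$, and layer $k+1$ is empty.

Every $z$-coordinate lies in $[0,\mu]$, so $0\le\Gamma\le2(q-1)\mu^{q-1}$. At the true address, $\prod_lz_{l,v[l]}\ge(\mu-\mu'')^{q-1}$ and $\Gamma\ge2(q-1)(\mu-\mu')^{q-1}$. Consequently,

$$g(\sigma)\ge\tfrac12\mu^{q-1}-\theta H(\sigma)\quad\text{for false }\sigma,\tag{3}$$

$$g(\sigma^*)\le\min\{2q\mu^{q-1},\ 2q^2\mu'-\tfrac12\mu^{q-1}\}-\theta H(\sigma^*).\tag{4}$$

For false $\sigma$ at the true address, the $\Gamma$ terms coincide, so

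$$g(\sigma)\ge g(\sigma^*)+\mu^{q-1}-q\mu''-\theta\big(H(\sigma)-H(\sigma^*)\big).\tag{5}$$

Deleting the mass on any set $S$ of states is a feasible move. So is adding mass $1-\mu$ to $\sigma^*$. The hypothesis therefore gives

$$\sum_{\sigma\in S}\lambda(\sigma)g(\sigma)\le\xi,\qquad(1-\mu)g(\sigma^*)\ge-\xi.\tag{6}$$

Call a layer *off* if $\mu\le\kappa$, and *on* if $\lambda(\sigma^*)\ge1-\kappa$.

*Every layer is off or on.* Suppose $\mu>\kappa$, so that $\mu^{q-1}\ge8\theta$. By (3), $g\ge2\theta$ on false states, and (6) gives $\mu'\le\xi/(2\theta)$. Then (4) gives $g(\sigma^*)\le-2\theta$, so $1-\mu\le\xi/(2\theta)$. Hence $\lambda(\sigma^*)\ge1-\xi/\theta\ge1-\kappa$.

*Layer $k$ is on.* Suppose not. Regard layer $0$ as on, and consider the layer following the last on layer. It and the next layer are off. So $H(\sigma^*)\ge1-\kappa$, and $H\le2\kappa$ away from the true address. At the true address, $H(\sigma)-H(\sigma^*)\le\kappa$.

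By (6), $g(\sigma^*)\ge-2\xi$, and then (4) forces $\mu^{q-1}\ge\theta/(4q)$. Away from the true address, (3) gives $g\ge\theta/(16q)$. Hence $\mu''\le16q\xi/\theta$. For false states at the true address, (5) now gives

$$g\ge-2\xi+\frac\theta{4q}-\frac{16q^2\xi}\theta-\theta\kappa\ge\frac\theta{16q}.$$

Thus $\mu'\le16q\xi/\theta$. By (4), $g(\sigma^*)\le32q^3\xi/\theta-\theta(1-\kappa)<-\theta/2$. This contradicts $g(\sigma^*)\ge-2\xi$.

Therefore $\mathrm{out}_k$ has inner product at least $1-\kappa-\eta$ with $u(\pi_k)$, and at most $\kappa+\eta$ with every other $u(v)$. $\square$

**Proof of Theorem 1, lower bound.** Take $q=p+1$, $r=k^{-1/q}$ and $\mathcal K=r\mathcal P^k$. Set $F_j(w)=c\,r^q\mathcal E_j(w/r)$ for a small constant $c$.

This scaling leaves the degree-$q$ terms unchanged, apart from $c$. Within distance 2 of $\mathcal K$, we have $\|w_i\|=O(1)$ and $\sum_i\|w_i\|^q=O(kr^q+1)=O(1)$. Since these terms act on disjoint blocks, their sum and all its derivatives are $O(c)$.

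The quadratic coupling acquires a factor $r^{q-2}$, and the single linear term a factor $r^{q-1}$. As $\|w\|=O(r\sqrt k+1)=O(r^{1-q/2})$, they obey the same bounds. So Assumption 1 holds.

Finally, $\nabla(F_1+F_2)(w)=c\,r^{q-1}\nabla\mathcal E(w/r)$, and $\mathcal P$ has diameter $O(1)$. Lemma A.5 gives (★) whenever $\varepsilon\le c'k^{-(q-1)/q}$, for a small constant $c'$. Take $k=\lfloor(c'/\varepsilon)^{q/(q-1)}\rfloor$. $\square$

**Proof of Theorem 3, lower bound.** Take $q=\lfloor\beta\rfloor+1$. Compose each block with a smooth bounded radial map that is the identity within distance 1 of $\mathcal P$ and has first and second derivatives $O(1)$. Now each $\mathcal E_j$ has values $O(k)$, block gradients $O(1)$ and Hessian $O(1)$ everywhere.

Party 1 adds $\Lambda\sum_i\omega(\operatorname{dist}(x_i,\mathcal P))$, where $\omega(0)=0$, $\omega'(s)=\min(s,1)$ and $\Lambda$ is a large constant. The gradient of this penalty is $\Lambda$-Lipschitz. In block $i$, it is an outward normal to $\mathcal P$ at the projection $\bar x_i$ of $x_i$.

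Suppose the total gradient has norm at most $\xi'\le1$. The penalty gradient is then $O(1)$ in each block, so $\|x_i-\bar x_i\|=O(1/\Lambda)$ for all $i$. Each $\nabla_i\mathcal E$ depends on at most three blocks, and hence

$$\langle\nabla_i\mathcal E(\bar x),x'-\bar x_i\rangle\ge-O(\xi'+1/\Lambda)\qquad(x'\in\mathcal P).$$

For suitable constants $\xi'$ and $\Lambda$, Lemma A.5 applies to $\bar x$. With the modified $\mathcal E_j$, the losses $F_j(w)=c\,k^{-1}\mathcal E_j(\sqrt k\,w)$ are admissible, and (★) holds with $k=\Theta(\varepsilon^{-2})$. $\square$

### A.2.3 PROOF OF THE CONVEX LOWER BOUND

Let $q=2m$. For vectors $g_v\in\mathbb R^{2n}$, define their *compensated power sum*

$$P(x)=\sum_v\Big(\langle g_v,x\rangle^q-(q-1)!!\,n^{-q/2}\|x\|^q\Big).$$

**Lemma A.6.** *Let $P$ be formed from at most $N$ independent vectors with law $\mathcal N(0,I_{2n}/n)$. Except with negligible probability, for all $x$,*

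$$\nabla^2P(x)\succeq-\eta\|x\|^{q-2}I,\qquad-\eta\|x\|^q\le P(x)\le(5^q+1)\|x\|^q.$$

*For each fixed $x$, also $|P(x)|\le\eta\|x\|^q$ except with probability $O(1/n)$.*

*Proof.* Each summand of $P$ has mean zero and variance $O(n^{-q}\|x\|^{2q})$. Chebyshev's inequality gives the last claim.

Put $\tau=\ln n/\sqrt n$. For unit vectors $x,y$, define

$$X_v=\min(|\langle g_v,x\rangle|,\tau)^{q-2}\min(|\langle g_v,y\rangle|,\tau)^2\in[0,\tau^q].$$

The truncation changes the mean by $n^{-\omega(1)}$. By Hoeffding's inequality, $|\sum_v(X_v-\mathbb EX_v)|\le\eta/(4q^2)$ except with probability

$$2\exp\big(-\Omega(\eta^2/(N\tau^{2q}))\big)\le2\exp\big(-\Omega(n^{1+\gamma/3}/\ln^{2q}n)\big).$$

A net of mesh $n^{-2q}$ for the pair $(x,y)$ has $\exp(O(n\ln n))$ points. Except with negligible probability, all $\|g_v\|\le2$, and then the centered sum is $O(N)$-Lipschitz. So its absolute value is at most $\eta/(2q^2)$ uniformly.

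Since $q$ is even, $\langle g_v,x\rangle^{q-2}\langle g_v,y\rangle^2\ge X_v$. This proves the Hessian bound. The lower bound on $P$ follows from $\nabla^2P(x)[x,x]=q(q-1)P(x)$.

For the upper bound, put $h=\lfloor n/(q\ln n)\rfloor$. There are at most $e^n$ nonempty index sets $S$ of size at most $h$. By the standard tail bound for Gaussian matrices, the matrix with rows $(g_v)_{v\in S}$ has norm at most 5, except with probability $e^{-2n}$. So we may assume that $\sum_{v\in S}\langle g_v,x\rangle^2\le25$ for all these sets and all unit $x$.

As $h\tau^2>25$ for large $n$, fewer than $h$ indices satisfy $|\langle g_v,x\rangle|>\tau$. Their $q$-th powers sum to at most $5^q$. Taking $y=x$ in the truncated bound controls the remaining terms. $\square$

**Proof of Theorem 2, lower bound.** Use the states of A.2.2. A *walk* is a sequence of states $(v_i,a_{i,1},a_{i,2})_{i\le k}$ with $v_1=\pi_0$ and $v_{i+1}=\langle a_{i,1},a_{i,2}\rangle$. With $\rho=1/(2\sqrt k)$, encode it as

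$$\rho\,\big(u(v_i),\,u_1(v_i,a_{i,1}),\,u_2(v_i,a_{i,2})\big)_{i\le k}.$$

Name the coordinates $(z_i,y_{i,1},y_{i,2})$. Let $\mathcal K$ be the convex hull of all encoded walks. It lies in the unit ball and does not depend on the tables.

Let $P_{i,j}$ be the compensated power sum of

$$g_{i,j,v}=\big(u(v),\,-u_j(v,a_j(i,v))\big),\qquad v\in V.$$

For fixed tables and fixed $(i,j)$, these vectors are independent Gaussians. Define

$$F_j(w)=c\Big[\sum_iP_{i,j}(z_i,y_{i,j})+\eta\|w\|^q\Big].$$

The summands use disjoint blocks. By Lemma A.6, their sum has Hessian at least $-\eta\|w\|^{q-2}I$, so $F_j$ is convex. Assumption 1 holds for a small constant $c$.

Put $D_{i,j}(w)=\langle g_{i,j,\pi_{i-1}},(z_i,y_{i,j})\rangle$. Apply Lemma A.6 again, to the addresses other than $\pi_{i-1}$. Uniformly on the unit ball,

$$(F_1+F_2)(w)\ge c\sum_{i,j}D_{i,j}(w)^q-\text{negligible}.\tag{7}$$

At the true walk, $|D_{i,j}|\le2\eta$. Moreover, the argument of $P_{i,j}$ there is independent of the vectors at the other addresses. The last claim of Lemma A.6 shows that $\min_{\mathcal K}(F_1+F_2)$ is at most a negligible quantity.

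Now write any $w\in\mathcal K$ as a mixture of walks. Then $D_{i,j}(w)=\rho(\lambda_{i,j}\pm2\eta)$, where $\lambda_{i,j}$ is the mass of walks with $v_i=\pi_{i-1}$ and $a_{i,j}\ne a_j(i,\pi_{i-1})$. Every false walk is counted at its first false state.

If the true walk has mass at most $3/4$, it follows that $\sum_{i,j}D_{i,j}\ge\rho/8$. Jensen's inequality gives

$$\sum_{i,j}D_{i,j}^q\ge2k\Big(\frac\rho{16k}\Big)^q=2\cdot32^{-q}\,k^{-(3m-1)}.$$

Take $k=\lfloor c'\varepsilon^{-1/(3m-1)}\rfloor$ with $c'$ small. By (7), every representation of every $3\varepsilon$-minimizer puts mass above $3/4$ on the true walk. This identifies $\pi_k$ and proves (★). $\square$

### A.2.4 PROOF OF THE LOWER BOUND ON THE BALL

Suppose $\beta<q-1$, and use $\gamma=\min(1,q-1-\beta)/4$ instead. Replace the tables by independent uniform permutations $\phi_1,\dots,\phi_k$ of $V$, with $\pi_i=\phi_i(\pi_{i-1})$. The parties hold alternate permutations.

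**Lemma A.7.** *After $k-1$ rounds and $L$ bits, a guess computed from the transcript equals $\pi_k$ with probability at most $1/N+k\sqrt{(L+k\ln N)/N}$.*

*Proof.* We use the entropy form of the inequality of Carlen, Lieb & Loss (2006). For any random permutation $\phi$ of $V$,

$$\sum_v\mathrm{KL}(\phi(v)\,\|\,\text{uniform})\le2\,\mathrm{KL}(\phi\,\|\,\text{uniform}).$$

Let $Z_r$ record the first $r$ rounds and $\pi_1,\dots,\pi_r$. The two inputs are independent given $Z_r$. Let $\delta_r$ be the expected total variation distance from uniform of $\pi_{r+1}$ given $Z_r$. Then $\delta_0=0$.

Let $Y$ add to $Z_r$ the next message of the owner of $\phi_{r+2}$. This message does not change the law of $\pi_{r+1}$. The rest of $Z_{r+1}$ does not change the law of $\phi_{r+2}$. Hence, by Pinsker's inequality and the inequality above,

$$\delta_{r+1}\le\delta_r+\frac1N\sum_v\mathbb E\,\mathrm{TV}\big(\phi_{r+2}(v)\mid Y,\ \text{uniform}\big)\le\delta_r+\sqrt{\frac{L+k\ln N}N}.$$

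The guess succeeds with probability at most $1/N+\delta_{k-1}$. $\square$

This probability is negligible for $L=O(kJ^2d^\beta)$, so it again suffices to prove (★).

**Proof of Theorem 2 on the ball.** Use blocks $z_0,\dots,z_k\in\mathbb R^n$ and independent Gaussian codes $u^{0},\dots,u^{k}$ on $V$. Let $P_i(z_{i-1},z_i)$ be the compensated power sum of the vectors $(u^{i-1}(v),-u^{i}(\phi_i(v)))$. These are independent because $\phi_i$ is injective.

Each party takes the sum of its own $P_i$ and $\eta\|w\|^q$. With $\rho=1/(2\sqrt k)$, party 1 also adds

$$\big(\langle u^0(\pi_0),z_0\rangle-\rho\big)^q+\frac{\Delta}{2\rho^2}\|z_k\|^2,\qquad\Delta=(k+1)\Big(\frac\rho{10(k+1)}\Big)^q.$$

After multiplication by a small constant $c$, both losses are admissible as before.

The point with $z_i=\rho u^i(\pi_i)$ lies in the unit ball. Its unscaled total loss is at most $\Delta/2$ plus a negligible term. Now take any point in the ball with unscaled loss at most $0.55\Delta$. Put $\alpha_i=\langle u^i(\pi_i),z_i\rangle$ and $\alpha_{-1}=\rho$. As in (7),

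$$\sum_{i=0}^k(\alpha_i-\alpha_{i-1})^q\le\Delta,\qquad\|z_k\|^2\le1.2\rho^2.$$

By Jensen's inequality, the first bound gives $\alpha_k\ge0.9\rho$. By near-orthogonality, the second allows at most one codeword to have inner product at least $0.9\rho$ with $z_k$. So $z_k$ identifies $\pi_k$.

Thus (★) holds for $\varepsilon\le c\Delta/100$. Since $\Delta=\Theta(k^{-(3m-1)})$, the proof is complete. $\square$
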